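# Which ReLU Architectures Have Parameters Without Hidden Symmetries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting and positively rescaling the hidden neurons of a ReLU network leaves its function unchanged. For which architectures can the function determine everything else? Grigsby, Lindsey and Rolnick treated networks with no layer narrower than the input, and Grillo and Montúfar treated all networks whose input and hidden layers have width at least two. We answer the question for every architecture. For networks with an affine output layer, an open set of parameters has no hidden symmetries unless two consecutive hidden layers have width one. In that case every parameter has a hidden symmetry. We also compute the maximal functional dimension of every architecture. It falls short of the standard upper bound by exactly the number of occurrences of the patterns $111,\ 11211,\ 1121211,\dots$ among the hidden widths.

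## 1. Introduction

A neural network is trained through its parameters but judged by its function, so it matters how much information is lost in passing from one to the other. In a fully connected ReLU network, two operations are always invisible in the function:

- **Permutation (P).** The neurons of a hidden layer are relabeled.
- **Scaling (S).** The pre-activation of a hidden neuron is multiplied by some $c>0$, and its outgoing weights by $1/c$.

Grigsby, Lindsey & Rolnick (2023) call any further redundancy a *hidden symmetry*. Their main theorem gives a positive-measure set of parameters without hidden symmetries when no layer is narrower than the input. Grillo & Montúfar (2026) weakened the hypothesis to input and hidden widths at least two, and left the remaining architectures open.

Both arguments recover the order of the layers from the way the boundaries of different neurons cross. That information is absent when the input is one-dimensional, and also after any hidden layer of width one, however wide the other layers are. We replace it with an arithmetic invariant: the rational linear relations among the slopes of the function.

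Our results are the following.

- We determine exactly which architectures have a parameter without hidden symmetries (Theorem 4.1). When there is one, there is an open set of them, each determined by the values of its function on $n_0$ line segments, where $n_0$ is the input dimension.
- We give an exact formula for the maximal functional dimension of every architecture (Theorem 4.2).
- We exhibit two mechanisms by which an architecture forces hidden symmetries (Section 5). The theorems show that these account for all the exceptions.

## 2. Related Work

Rolnick & Kording (2020) showed how to recover parameters from intersections of bent hyperplanes, the zero sets of the pre-activations. Phuong & Lampert (2020) obtained uniqueness among generic parameters for non-widening architectures, and Grigsby et al. (2023) treated the case $n_0\le n_\ell$. The latter theorem must be read with $n_0\ge2$: its proof uses transverse intersections of pairs of bent hyperplanes, which do not occur on a line. Proposition 5.1 shows that its conclusion fails for $(1,1,1,1,1)$.

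The closest result to ours is Theorem 4.13 of Grillo & Montúfar (2026). It gives an open set of parameters without hidden symmetries whenever all non-output widths are at least two, and it yields the functional dimension of those architectures. Our theorems contain both statements and do not use them. Symmetries of networks with one hidden layer are described by Petzka et al. (2020) and Ramakrishnan (2026). Gegenfurtner et al. (2026) describe generic fibers of three-layer bottleneck networks.

Functional dimension and its standard upper bound come from Grigsby, Lindsey, Meyerhoff & Wu (2022). They also study the architectures $(1,\dots,1)$, and we borrow their device of induction by precomposing a layer. Holstermann (2023) observed a bottleneck effect of width-two layers on the number of linear regions.

We use two other established ideas. Products of weights along paths appear in Neyshabur et al. (2015) and were applied to identifiability by Stock & Gribonval (2023). Our parameters are perturbations of folding networks like those of Montúfar et al. (2014) and Telgarsky (2016).

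## 3. Notation and Background

Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise. A parameter $\theta=(W^1,b^1,\dots,W^d,b^d)$ of architecture $(n_0,\dots,n_d)$ defines
$$z^1(x)=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+b^{\ell+1},\qquad F_\theta=z^d .$$
We write $\Omega=\mathbb R^D$ for the parameter space and $H=n_1+\dots+n_{d-1}$ for the number of hidden neurons.

Grillo & Montúfar allow an output bias $b^d$, while Grigsby et al. (2023) omit it. To cover both conventions, define the **width word**
$$\mathbf w=\begin{cases}n_1n_2\cdots n_{d-1}&\text{with an output bias,}\\ n_1n_2\cdots n_{d-2}&\text{without one.}\end{cases}$$
Let $\kappa$ be the number of occurrences in $\mathbf w$, as consecutive letters and with overlaps allowed, of the words
$$1(12)^k11\quad(k\ge0),\qquad\text{that is,}\qquad 111,\ 11211,\ 1121211,\ \dots$$

The operations (P) and (S) generate a group $G$. Its elements are tuples $g=(g_1,\dots,g_{d-1})$, where each $g_\ell$ is a permutation matrix times a positive diagonal matrix. They act by $W^\ell\mapsto g_\ell W^\ell g_{\ell-1}^{-1}$ and $b^\ell\mapsto g_\ell b^\ell$, with $g_0$ and $g_d$ the identity.

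We call $\theta$ **identifiable from** $X\subseteq\mathbb R^{n_0}$ if every $\tilde\theta\in\Omega$ with $F_{\tilde\theta}=F_\theta$ on $X$ lies in $G\theta$. No genericity is required of $\tilde\theta$. Having **no hidden symmetries** means being identifiable from $\mathbb R^{n_0}$.

The **functional dimension** $\dim_{\rm fun}(\theta)$ is the largest rank of the Jacobian of $E_Z:\theta\mapsto(F_\theta(x))_{x\in Z}$. Here $Z$ ranges over finite sets of inputs at which $F$ is locally smooth jointly in $\theta$ and $x$. Scaling gives the standard upper bound $D-H$.

## 4. Main Results

**Theorem 4.1.** *Let $(n_0,\dots,n_d)$ be any architecture.*

1. *If $\mathbf w$ does not contain $11$, then a nonempty open subset of $\Omega$ has no hidden symmetries. Its elements are identifiable from the union of the coordinate segments $[0,e_1],\dots,[0,e_{n_0}]$.*
2. *If $\mathbf w$ contains $11$, then every parameter has a hidden symmetry.*

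**Theorem 4.2.** *For every architecture,*
$$\max_{\theta\in\Omega}\dim_{\rm fun}(\theta)=D-H-\kappa .$$

Full functional dimension and absence of hidden symmetries therefore differ even as properties of architectures. For example, $(2,1,1,2,1)$ attains the bound $D-H$, although all of its parameters have hidden symmetries.

**Proof Sketch.** Complete proofs are in Section 5 and the appendices. The essential case of Theorem 4.1 is $n_0=1$.

Every slope of $F_\theta$ is a sum of products of weights along paths. We construct $\theta$ so that the slopes span a rational vector space whose dimension is the number of paths. The path products of any parameter $\tilde\theta$ with the same function must then be linearly independent over $\mathbb Q$. Hence the activation patterns of $\tilde\theta$ satisfy the same linear relations as those of $\theta$.

The first layer of $\theta$ folds $[0,1]$ several times onto an interval from which a shorter network is already identifiable. The linear relations and a pigeonhole argument force the first layer of $\tilde\theta$ to bend only between these copies of the shorter network. Induction identifies each copy, and we show that the identifications agree.

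For Theorem 4.2, the upper bound comes from deleting $\kappa$ redundant ReLUs. The lower bound is an infinitesimal version of the same induction.

## 5. Mechanisms That Force Hidden Symmetries

The first mechanism is that two consecutive layers of width one compute a clipping function, which can be reflected.

**Proposition 5.1.** *If $n_\ell=n_{\ell+1}=1$ are letters of $\mathbf w$, then every parameter has a hidden symmetry.*

*Proof.* Put $y=z^\ell$, $w=W^{\ell+1}$, $b=b^{\ell+1}$ and $q=\sigma(w\sigma(y)+b)$. The group $G$ preserves the signs of $w$ and $b$ in $\{-,0,+\}$, and it preserves the function $y$ up to a positive factor. The bias $b^{\ell+2}$ is present in either convention, so layer $\ell+2$ can absorb any invertible affine change of $q$.

If $q$ is constant, absorb it into $b^{\ell+2}$, set $W^{\ell+2}=0$, and give $w$ a different sign. Otherwise $y$ is nonconstant and one of three cases holds.

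- If $w>0$ and $b\ge0$, then $q=w\sigma(y)+b$. Replacing $b$ by a nonnegative number of different sign only translates $q$.
- If $w>0>b$, replacing $(y,b)$ by $(y+b/w,0)$ leaves $q$ unchanged.
- If $w<0<b$, replacing $y$ by $-b/w-y$ turns $q$ into $b-q$. The new function is not a positive multiple of $y$.

In each case we obtain the same network function from a parameter outside $G\theta$. ∎

The second mechanism acts across arbitrarily many layers. Call a continuous function $\mathbb R\to\mathbb R$ *unimodal* if it is quasiconvex or quasiconcave. Every network of architecture $(1,2,1)$ is unimodal. Indeed, it has at most three pieces. If it has three, then one slope is zero or the middle slope is the sum of the others, so the signs cannot strictly alternate.

**Proposition 5.2.** *Let $\psi_0,\psi_{k+1}:\mathbb R\to\mathbb R$ be affine and let $\psi_1,\dots,\psi_k$ be unimodal. If the composition*
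$$\sigma\,\psi_{k+1}\,\sigma\,\psi_k\cdots\sigma\,\psi_0\,\sigma$$
*is nonconstant, then one of its $k+3$ displayed ReLUs can be replaced by the identity without changing it.*

The proof is in Appendix D.1.

## 6. Conclusions and Further Questions

Both the existence of parameters without hidden symmetries and the maximal functional dimension can be read off from the widths. Neither the obstruction $11$ nor the defect $\kappa$ involves the input or output dimension.

Our argument gives no useful lower bound on the measure of the open set. The probability of having no hidden symmetries at initialization, studied experimentally by Grigsby et al. (2023), is not addressed here. It would also be interesting to know whether, when $\kappa=0$, the reflections of Proposition 5.1 generate all hidden symmetries on some open set.

## A. Algebraic Background and Notation

In the appendices, networks have an output bias unless stated otherwise. A tilde marks objects belonging to a competing parameter $\tilde\theta$.

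Call $\theta$ **generic** if its coordinates are algebraically independent over $\mathbb Q$. Almost every parameter is generic.

**Lemma A.1.** *Let $X$ be semialgebraic and let $N\subseteq\Omega$ be nonempty and open. If every generic $\theta\in N$ is identifiable from $X$, then so is every $\theta$ in some nonempty open subset of $N$.*

*Proof.* Identifiability from $X$ is a first-order condition over the ordered field $\mathbb R$. By the Tarski–Seidenberg theorem, it defines a semialgebraic set. The boundary of a semialgebraic set has lower dimension, hence measure zero (Bochnak et al., 1998, Chapter 2). Almost every point of $N$ is therefore interior to this set. ∎

For the rest of this appendix, $n_0=1$. A **knot** of $\theta$ is a point of $(0,1)$ where a first-layer pre-activation changes sign. A point is **regular** if no hidden pre-activation vanishes there. It is **live** if it is regular and $F_\theta'\ne0$ there. Both conditions are open in $(\theta,x)$.

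Let $\Gamma=\prod_{\ell=1}^{d-1}\{1,\dots,n_\ell\}$ be the set of paths, a singleton when $d=1$. The path products
$$p_\theta(\gamma)=W^d_{\cdot,\gamma_{d-1}}W^{d-1}_{\gamma_{d-1},\gamma_{d-2}}\cdots W^1_{\gamma_1}\in\mathbb R^{n_d}$$
extend to a $\mathbb Q$-linear map $p_\theta$ on $\mathbb Q^\Gamma=\mathbb Q^{n_1}\otimes\dots\otimes\mathbb Q^{n_{d-1}}$. It is injective for generic $\theta$, since distinct paths give distinct monomials.

Let $s^\ell(x)\in\{0,1\}^{n_\ell}$ indicate the positive coordinates of $z^\ell(x)$, and put $\tau_\theta(x)=s^1(x)\otimes\dots\otimes s^{d-1}(x)$. For every parameter,
$$F_\theta'(x)=p_\theta(\tau_\theta(x))\tag{1}$$
holds at all but finitely many points, and at every regular point. For an interval $J$, let $T_\theta(J)\subseteq\mathbb Q^\Gamma$ be the span of $\tau_\theta(x)$ over the regular interior points $x$ of $J$.

**Lemma A.2.** *Suppose $d\ge2$, $p_\theta$ is injective, $T_\theta([0,1])=\mathbb Q^\Gamma$, and $F_{\tilde\theta}=F_\theta$ on $[0,1]$. Cut $[0,1]$ into cells at the knots of $\tilde\theta$. Then:*

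- *(a) $\dim T_\theta(J)\le|\Gamma|/n_1$ for every cell $J$;*
- *(b) $T_\theta(J)\cap T_\theta(K)=0$ for adjacent cells $J,K$.*

*Proof.* Let $V=\mathbb Q^{n_2}\otimes\dots\otimes\mathbb Q^{n_{d-1}}$, and let $\tilde u_J$ be the first-layer pattern of $\tilde\theta$ inside $J$. Since $\tau_\theta$ is constant near each regular point, (1) gives
$$p_\theta(T_\theta(J))\subseteq p_{\tilde\theta}(\tilde u_J\otimes V).$$
This proves (a). Summing over $J$ shows that the image of $p_{\tilde\theta}$ has dimension $|\Gamma|$, so $p_{\tilde\theta}$ is injective too. For adjacent cells, $\tilde u_J$ and $\tilde u_K$ are distinct $0/1$ vectors. They are thus independent unless one is zero, so $(\tilde u_J\otimes V)\cap(\tilde u_K\otimes V)=0$. This proves (b). ∎

**Lemma A.3.** *Suppose $d\ge2$ and the weights $(W^1,\dots,W^d)$ have $\mathbb Q$-linearly independent path products. If $g\in G$ fixes $W^2,\dots,W^d$ and $g_1W^1=cW^1$ for some real $c$, then $g=1$.*

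*Proof.* The element $g$ permutes the path products and multiplies each by $c$. The permutation has finite order, so $c=\pm1$. Independence then makes the permutation trivial, so every $g_\ell$ is diagonal. No column of any $W^\ell$ vanishes. Hence $g_\ell W^\ell g_{\ell-1}^{-1}=W^\ell$ gives $g_{\ell-1}=I$ successively for $\ell=d,\dots,2$. ∎

The next lemma is a form of the known result for one hidden layer (cf. Petzka et al., 2020).

**Lemma A.4.** *If $d=2$, $p_\theta$ is injective, and $\theta$ has $n_1$ distinct knots, then $\theta$ is identifiable from $[0,1]$.*

*Proof.* At the $i$th knot, the slope jumps by $j_i=|W^1_i|\,W^2_{\cdot,i}\ne0$. A competitor must therefore have exactly one neuron at each knot, with the same jump. The slope just to the right of $0$ is $-\sum_{W^1_i<0}j_i$. The $j_i$ are independent over $\mathbb Q$, so this slope determines the sign of each $W^1_i$. The neurons now agree up to scaling, and then the output biases agree. ∎

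**Lemma A.5.** *Let $h:\mathbb R\to\mathbb R^q$ be affine and nonconstant near $0$. Let $\rho(t)=(\sigma(\alpha t+\beta)-\beta)/\alpha$ with $\alpha\ne0$. If $h\circ\rho=h\circ\sigma$ near $0$, then $\beta=0$ and $\alpha>0$.*

*Proof.* If $\beta\neq0$, then $\rho$ is constant or the identity near $0$. So $h\circ\rho$ is affine there, whereas $h\circ\sigma$ is not. If $\beta=0$ and $\alpha<0$, then $h\circ\rho$ is constant just to the right of $0$, whereas $h\circ\sigma$ is not. ∎

## B. Zigzags and the Inductive Construction

For $n\ge2$ and $0=t_0<t_1<\dots<t_{n+1}=1$, consider
$$\zeta(x)=a_0+a_1\sigma(x-t_1)+\sum_{i=2}^na_i\sigma(t_i-x).\tag{2}$$
Its activation pattern inside $I_k=[t_k,t_{k+1}]$ is
$$u_0=e_2+\dots+e_n,\qquad u_k=e_1+\sum_{i>k}e_i\quad(1\le k\le n).$$
The vectors $u_0,\dots,u_{n-1}$ form a basis of $\mathbb Q^n$, and
$$u_1=u_0+u_n.\tag{3}$$

**Lemma B.1.** *Suppose $c_0>c_1<c_2>\cdots$ alternates up to $c_n$, and $c_n<c_{n+1}$. Then some function (2), with $a_1,\dots,a_n\ne0$, has $\zeta(t_k)=c_k$ for all $k$.*

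*Proof.* The slope on $I_k$ is $(a_1,-a_2,\dots,-a_n)\cdot u_k$. Given $s>0$, choose the $a_i$ so that this equals $(-1)^{k+1}s$ for $k<n$. By (3), the last slope is $2s$. The values $c_k$ now prescribe positive lengths for the $I_k$, and we choose $s$ so that these sum to $1$. Choose $a_0$ so that $\zeta(0)=c_0$. Consecutive slopes differ, so $a_1,\dots,a_n\neq0$. ∎

**Proposition B.2.** *Suppose $n_0=1$, the word $\mathbf w$ does not contain $11$, and either $d=1$ or $n_1\ge2$. Then all $\theta$ in some nonempty open set satisfy:*

- *(i) $0$ and $1$ are live;*
- *(ii) $T_\theta([0,1])=\mathbb Q^\Gamma$;*
- *(iii) $T_\theta([0,c])\cap T_\theta([c,1])\ne0$ for every $c\in(0,1)$;*
- *(iv) $\theta$ is identifiable from $[0,1]$.*

*Proof.* We use induction on $d$. For $d=1$, take all $\theta$ with $W^1\ne0$. For $d\ge2$, put $n=n_1$ and distinguish two cases.

- **Case A:** $d=2$ or $n_2\ge2$. Put $m=2$.
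- **Case B:** $d\ge3$ and $n_2=1$. Put $m=3$ and write $y=z^2$.

The architecture $(1,n_m,\dots,n_d)$ satisfies the hypotheses. Let $U$ be its open set and let $V=\mathbb Q^{n_m}\otimes\dots\otimes\mathbb Q^{n_{d-1}}$, so that $\mathbb Q^\Gamma=\mathbb Q^n\otimes V$. Fix $\eta\in U$, with first layer $(w,b)$, and put $v=\tau_\eta(1)\neq0$. Choose $\varepsilon>0$ so that all points of $[1,1+2\varepsilon]$ are live for $\eta$.

**Construction.** Take $\zeta$ from Lemma B.1 with $\zeta(t_k)=1$ for even $k$ and $\zeta(t_k)=0$ for odd $k\le n$. If $n$ is even, take $\zeta(t_{n+1})=1+\varepsilon$. Call an index $k$ *full* if $\zeta(I_k)=[0,1]$. Every $k<n$ is full, and $n$ is full when it is odd.

Define $\theta^*$ using the first layer of $\zeta$, the later layers of $\eta$, and
$$z^2=w\zeta+b\quad\text{(Case A)},\qquad\qquad y=2\zeta-1,\quad z^3=w\sigma(y)+b\quad\text{(Case B)}.$$

Let $\theta$ range over a small neighborhood $N$ of $\theta^*$. From now on, $t_k$ and $I_k$ refer to the knots of $\theta$. Define the *cores* by $C_k=I_k$ in Case A and $C_k=I_k\cap\{y\ge0\}$ in Case B. For $1\le i\le n$, let the *gap* $\Delta_i$ be the closed interval between $C_{i-1}$ and $C_i$. It contains $t_i$ and may be a single point.

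For full $k$, let $\phi_k:[0,1]\to C_k$ be the affine bijection sending $1$ to the endpoint of $I_k$ with even index. The affine map $z^m\circ\phi_k$, followed by the layers of $\theta$ after layer $m$, is a parameter $\eta_k$ of the shorter architecture. It satisfies $F_{\eta_k}=F_\theta\circ\phi_k$ on $[0,1]$, depends continuously on $\theta$, and equals $\eta$ at $\theta^*$.

Shrink $N$ so that the following hold:

- $\eta_k\in U$ and $\tau_{\eta_k}(1)=v$ for every full $k$;
- $0$ and $1$ are live for $\theta$;
- for even $n$, the hidden pre-activations after the first layer keep on $I_n$ the constant nonzero signs they have at $\theta^*$;
- in Case B, $(W^3,b^3,\dots,W^d,b^d)\in U$.

For full $k$ and $0<t<1$, the map $\phi_k$ matches regular points, and
$$\tau_\theta(\phi_k(t))=u_k\otimes\tau_{\eta_k}(t).\tag{4}$$
For even $n$, we have $\tau_\theta=u_n\otimes v$ inside $C_n=I_n$. In every core, the interior points sufficiently near either end are live.

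**Properties (i)–(iii).** Property (i) was arranged above. By (4), $T_\theta(C_k)=u_k\otimes V$ for $k<n$, which gives (ii).

For (iii), we have $u_0\otimes v\in T_\theta([0,c])$ and $u_n\otimes v\in T_\theta([c,1])$. By (3), their sum is $u_1\otimes v$. This is the value of $\tau_\theta$ just to the left of $t_2$, so it lies in one of the two spaces. That space then contains both summands, which proves (iii).

By Lemma A.1, it remains to prove (iv) for generic $\theta\in N$. Suppose $F_{\tilde\theta}=F_\theta$ on $[0,1]$.

**Step 1: locating the knots of $\tilde\theta$.** Let $k<n$. The interior of $C_k$ cannot contain exactly one knot of $\tilde\theta$. Otherwise (4) and property (iii) of $\eta_k$ would contradict Lemma A.2(b).

On the other hand, $\operatorname{int}C_k\cup\Delta_{k+1}$ contains at least one knot of $\tilde\theta$. Otherwise a single cell $J$ would contain $C_k$ and an initial interval of $C_{k+1}$. Then $T_\theta(J)$ would contain $u_k\otimes V$ and a nonzero element of $u_{k+1}\otimes V$, contradicting Lemma A.2(a).

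These $n$ sets are disjoint, and $\tilde\theta$ has at most $n$ knots. Hence $\tilde\theta$ has exactly one knot in each gap and no others. In particular, $\tilde z^2$ is affine on each core.

**Step 2: matching the later layers.** In Case B, $\tilde y\ge0$ on every core. If not, $\tilde y$ would be negative at an endpoint of the core, and $F_\theta$ would be constant near that endpoint. So in both cases $\tilde z^m$ is affine on each core.

For full $k$, form $\tilde\eta_k$ from $\tilde z^m\circ\phi_k$ and the later layers of $\tilde\theta$. By property (iv) of $\eta_k$, we have $\tilde\eta_k=g^{(k)}\eta_k$, where $g^{(k)}$ acts on layers $m,\dots,d-1$.

We claim that the $g^{(k)}$ coincide. This is trivial if $m=d$. Otherwise, for consecutive full indices, $\delta=(g^{(k)})^{-1}g^{(k-1)}$ fixes $W^{m+1},\dots,W^d$.

- In Case A, the two cores share $t_k$, so $\delta$ fixes the vector $z^2(t_k)$. This vector is $b^2$ plus a rational function, over $\mathbb Q$, of $W^1,b^1,W^2$. The entries of $(z^2(t_k),W^3,\dots,W^d)$ are therefore algebraically independent. Lemma A.3, applied to these weights, gives $\delta=1$.
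- In Case B, differentiate $\tilde W^3\tilde y+\tilde b^3=g^{(k)}_3(W^3y+b^3)$ on $C_k$. This shows that each $g^{(k)}_3W^3$ is a nonzero multiple of $\tilde W^3$. So $W^3$ is an eigenvector of $\delta_3$. Lemma A.3, applied to $(W^3,\dots,W^d)$, gives $\delta=1$.

After acting on $\tilde\theta$ by $G$, we may thus assume that the layers after layer $m$ agree and that
$$\tilde z^m=z^m\quad\text{on every full core.}\tag{5}$$
Write $F_\theta=\Psi\circ z^m$ and $F_{\tilde\theta}=\Psi\circ\tilde z^m$.

**Step 3, Case A.** If $n$ is odd, then (5) holds on $[0,1]$. Lemma A.4, applied to $z^2$, finishes the proof.

If $n$ is even, then (5) holds on $[0,t_n]$, and $\Psi$ is affine near $z^2(t_n)$. Let $\Lambda$ be its linear part there. Then $\Lambda\tilde z^2=\Lambda z^2$ just to the right of $t_n$, hence on $I_n$, hence on $[0,1]$. The network $\Lambda z^2$ has one hidden layer, and its path products $p_\theta(e_i\otimes v)$ are independent. By Lemma A.4, we may assume that $\tilde z^1=z^1$. Differentiating (5) gives
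$$(\tilde W^2-W^2)\operatorname{diag}(W^1)\,u_k=0\qquad(0\le k<n).$$
Hence $\tilde W^2=W^2$, and then $\tilde b^2=b^2$.

**Step 3, Case B.** Equation (5) reads $\tilde W^3\tilde y+\tilde b^3=W^3y+b^3$. Since $W^3\ne0$ and $y$ is nonconstant, there are constants $\alpha\ne0$ and $\beta$ with
$$\tilde y=\alpha y+\beta\ \text{ on all full cores},\qquad W^3=\alpha\tilde W^3,\qquad b^3=\beta\tilde W^3+\tilde b^3 .$$
Put $\hat y=(\tilde y-\beta)/\alpha$ and $h(t)=\Psi(W^3t+b^3)$. With $\rho$ as in Lemma A.5, equality of the two network functions becomes
$$h\circ\rho\circ\hat y=h\circ\sigma\circ y\quad\text{on }[0,1].\tag{6}$$

We show that $\hat y=y$ on $[0,1]$. This holds on the full cores. If $n$ is even, then $\tilde y\ge0$ on $C_n$, so (6) gives $h(\hat y)=h(y)$ there. Also, $h$ is affine and nonconstant near $y(t_n)=\hat y(t_n)$. Thus $\hat y=y$ just to the right of $t_n$, and so on $C_n$.

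The two functions now agree on every core, and each has one knot in each gap. The affine functions on adjacent cores have different slopes, so both knots lie at the unique point where these affine functions agree. Therefore $\hat y=y$ on $[0,1]$.

The function $y$ takes all values near $0$, and $0$ is live for $h$. By (6) and Lemma A.5, $\beta=0$ and $\alpha>0$. Rescaling the neuron in layer 2 makes $\alpha=1$. The third layers then agree and $\tilde y=y$. Lemma A.4, applied to $y$, finishes the proof. ∎

## C. Proof of the Main Theorem

Part 2 of Theorem 4.1 is Proposition 5.1. We prove part 1. Let $X$ be the union of the coordinate segments.

**One-dimensional input.** By Proposition B.2, only the case $d\ge2$, $n_1=1$ remains. That proposition applies to $(1,n_2,\dots,n_d)$. Let $\eta$ lie in its open set $U$. Take $\theta$ with $y=z^1$ close to $2x-1$ and with the remaining layers close to $\eta$.

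There is now a single core, $C=[0,1]\cap\{y\ge0\}$. The restriction of $\theta$ to $C$, reparametrized by $[0,1]$, lies in $U$. For any competitor, $\tilde y=\tilde z^1$ is affine, and it is nonnegative on $C$ as in Step 2. By (iv), we may assume that the layers after the second agree and that
$$\tilde W^2\tilde y+\tilde b^2=W^2y+b^2\quad\text{on }C.$$
Define $\alpha,\beta,\hat y,h$ as in Step 3, Case B. The affine functions $\hat y$ and $y$ agree on $C$, hence everywhere. Lemma A.5 gives $\beta=0$ and $\alpha>0$, so $\tilde\theta\in G\theta$.

**Arbitrary input dimension.** Let $U$ now be an open set of parameters of $(1,n_1,\dots,n_d)$ that are identifiable from $[0,1]$. Let $\theta[i]$ be obtained from $\theta$ by keeping only the $i$th column of $W^1$. The condition that all $\theta[i]$ lie in $U$ defines a nonempty open set.

Take a generic $\theta$ in this set, and suppose $F_{\tilde\theta}=F_\theta$ on $X$. Then $\tilde\theta[i]=g^{(i)}\theta[i]$ for each $i$. If $d=1$, we are done. Otherwise $(g^{(1)})^{-1}g^{(i)}$ fixes $b^1,W^2,\dots,W^d$. It is trivial by Lemma A.3, with $b^1$ in the role of the first weights. Hence $\tilde\theta=g^{(1)}\theta$, and Lemma A.1 supplies the open set.

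**No output bias.** Identifiability in the model with an output bias does not depend on the value of $b^d$. So if $n_1\cdots n_{d-1}$ does not contain $11$, we project the open set just found to $b^d=0$.

Otherwise $n_{d-2}=n_{d-1}=1$, while $n_1\cdots n_{d-2}$ does not contain $11$. Then $F_\theta=W^d\sigma(y)$, where $y=z^{d-1}$ is a network of architecture $(n_0,\dots,n_{d-2},1)$ with an output bias. By raising that bias, we find an open set on which $y$ is identifiable from $X$ and positive on $X$. Take any $W^d\ne0$.

Since $F_\theta$ does not vanish on $X$, any competitor has $\tilde y>0$ on $X$, and $\tilde W^d$ is a positive multiple of $W^d$. After rescaling, $\tilde W^d=W^d$ and $\tilde y=y$ on $X$. Hence $\tilde\theta\in G\theta$. ∎

## D. Functional Dimension

### D.1. Proof of Proposition 5.2

To *delete* a ReLU is to replace it by the identity. Suppose that every deletion changes the composition. Then each partial composition $f=\sigma,\ \psi_0\sigma,\ \sigma\psi_0\sigma,\dots$ is nonconstant and is changed by every deletion within it.

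Call $f$ *capped above* if $f=\min(\bar f,M)$, where $M$ is a constant and $\bar f$ is obtained from $f$ by one deletion. Since $\bar f\ne f$, this forces $M=\max f$. Define *capped below* symmetrically. We use four facts about successive partial compositions.

1. The function $\sigma f$ is capped below. It is capped above if $f$ is, because $\sigma\min(\bar f,M)=\min(\sigma\bar f,\sigma M)$.

2. If $f$ is followed by a ReLU, then it is not capped below. Indeed, if $f=\max(\bar f,m)$, then $\sigma f$ equals $\sigma\bar f$ when $m\le0$ and equals $f$ when $m>0$. Either identity gives a deletion that changes nothing.

3. A nonconstant affine map preserves or exchanges the two kinds of cap.

4. If $f$ is capped on both sides and $\psi$ is unimodal, then $\psi f$ is capped on at least one side.

To prove fact 4, let $[m,M]$ be the range of $f$. By symmetry, assume that $\psi$ is quasiconvex and $\psi(M)\ge\psi(m)$. Then $\psi\le\psi(M)$ on $[m,M]$, with strict inequality somewhere because $\psi f$ is nonconstant. Quasiconvexity now gives $\psi\ge\psi(M)$ on $[M,\infty)$. So $f=\min(\bar f,M)$ implies $\psi f=\min(\psi\bar f,\psi(M))$.

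By facts 1–3, $\psi_0\sigma$ is capped above, and so $\sigma\psi_0\sigma$ is capped on both sides. By facts 4, 2 and 1, this persists on composing with each $\sigma\psi_j$ for $1\le j\le k$. By fact 3, the input to the last ReLU is then capped below. This contradicts fact 2. ∎

### D.2. The upper bound in Theorem 4.2

This argument applies in both conventions. A *threshold* is the ReLU of a width-one layer in $\mathbf w$. For a set $R$ of thresholds, let $F_\theta^R$ be the function obtained by deleting them.

Between each two consecutive surviving thresholds, record the sum of $n_\ell-1$ over the intervening layers. Call the resulting list the *spacing sequence*. An entry $0$ corresponds to an affine map between the two thresholds, and an entry $1$ to a unimodal map. Let $\kappa_R$ be the number of blocks $01^k0$, $k\ge0$, in this sequence. Then $\kappa_\emptyset=\kappa$.

Deleting one more threshold either removes an end entry or replaces two adjacent entries by their sum. This lowers $\kappa_R$ by at most one:

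- An end entry lies in at most one block.
- Two adjacent nonzero entries meet at most one block.
- If one of the two entries is $0$, the effect is to erase that $0$. It lies in at most two blocks, and if it lies in two, they fuse into one.

Suppose $F_\theta$ is nonconstant. As long as $\kappa_R>0$, Proposition 5.2 lets us enlarge $R$ without changing the function. Hence $F_\theta=F_\theta^R$ for some $R$ with $|R|=\kappa$. Thus $\Omega$ is covered by finitely many closed sets: the set where $F_\theta$ is constant, and the sets $\{\theta:F_\theta=F_\theta^R\}$ with $|R|=\kappa$.

Suppose $E_Z$ is smooth near some parameter and has rank $r$ there. It then has rank at least $r$ on an open set, which we may shrink to lie in one of these closed sets. If the functions there are constant, then $r\le n_d\le D-H-\kappa$, since $D-H\ge n_d+d-1$ and $\kappa\le d-1$.

Otherwise, choose a point of this open set with all weights nonzero. The function $F^R_\theta$ is invariant under the $H$ scalings. For each deleted layer $\ell$, it is also invariant under the shift
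$$(b^\ell,b^{\ell+1})\mapsto(b^\ell+t,\ b^{\ell+1}-tW^{\ell+1}).$$
The scalings move the weights independently. The shifts fix the weights and act triangularly on the biases. These $H+\kappa$ directions are therefore independent, so $r\le D-H-\kappa$. ∎

### D.3. The lower bound in Theorem 4.2

A dot denotes differentiation along a tangent vector $\dot\theta$. An *infinitesimal scaling* is a tangent vector to a $G$-orbit. When all weights are nonzero, these form a space of dimension $H$, and each is determined by its components $\dot W^2,\dots,\dot W^d$.

For $n_0=1$, call $\theta$ **rigid** on a compact interval if:

- all its weights are nonzero, and
- every $\dot\theta$ with $\dot F=0$ at all regular interior points is an infinitesimal scaling.

Such an interval has a live interior point. Indeed, the variation $\dot b^1=W^1$ gives $\dot F=F'$ and is not an infinitesimal scaling.

Define a counter on words by
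$$e(\emptyset)=2,\qquad e(1\mathbf v)=e(\mathbf v)-1,\qquad e(2\mathbf v)=\min\{e(\mathbf v)+1,2\},\qquad e(n\mathbf v)=2\quad(n\ge3).$$
Until the counter becomes negative, it is $0$ only on words that begin with $11$, or with $12$ followed by a word on which it is $0$. Such words begin with $(12)^k11$ for some $k\ge0$. So if $\kappa=0$, the counter is nonnegative on every suffix of $\mathbf w$.

**Lemma D.1.** *If $n_0=1$ and $\kappa=0$, then some parameter is rigid on an interval with at least $e(\mathbf w)$ live endpoints.*

*Proof.* For $d=1$, take any parameter with nonzero weights. Otherwise write $\mathbf w=n\mathbf v$, and let $\eta$ be given by induction for $(1,n_2,\dots,n_d)$. After an affine change of variable, its interval is $[0,1]$, and we are free to reflect this interval. Let $(w,b)$ be the first layer of $\eta$, and put $h=F_\eta$.

*Suppose $n=1$.* Then $e(\mathbf v)\ge1$, so we may assume that $0$ is live for $\eta$. Take $F=h\circ\sigma$ on $[-1,1]$, with $W^1=1$ and $b^1=0$. The endpoint $1$ is live if $e(\mathbf v)=2$.

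Let $\dot F=0$. After subtracting a scaling of the first neuron, $\dot W^1=0$. At points of $(0,1)$, nearby networks reduce to the parameter $(W^2W^1,\,W^2b^1+b^2,\,W^3,b^3,\dots)$. By rigidity of $\eta$, we may subtract a further scaling so that this parameter has zero variation. Then only $\dot b^1$ and $\dot b^2=-w\dot b^1$ can be nonzero. On $(-1,0)$ we get $\dot F=-h'(0)\dot b^1$, so they vanish too.

*Suppose $n\ge2$.* Take $z^2=w\zeta+b$, so that $F=h\circ\zeta$ on $[0,1]$. Let $L\subset(0,1)$ be an open interval of live points of $\eta$. Choose $\zeta$ by Lemma B.1 as follows.

- If $e(\mathbf v)\ge1$, assume that $1$ is live for $\eta$ and use the zigzag from Proposition B.2.
- If $e(\mathbf v)=0$ and $n\ge3$, take $c_1=0$, $c_2=1$, and all other $c_k$ in $L$.
- If $e(\mathbf v)=0$ and $n=2$, take $c_0=1$, $c_1=0$, and $c_2<c_3$ in $L$.

All weights are nonzero. The endpoint $1$ is live in all three cases, and $0$ is live in the first two, as required.

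Let $\dot F=0$. On a piece $I_k$ with $\zeta(I_k)=[0,1]$, use the unperturbed $\zeta$ as a coordinate. The network then reduces to a parameter of the shorter architecture that depends polynomially on $\theta$ and equals $\eta$ at the chosen point. Its variation is an infinitesimal scaling. This scaling is determined by $\dot W^3,\dots,\dot W^d$, so it is the same for all such pieces, of which there is at least one. Subtract it. The layers after the second now have zero variation, and $\dot z^2=0$ inside each such piece.

We claim that $\dot z^2=0$ inside $I_0,\dots,I_{n-1}$. If $e(\mathbf v)\ge1$, this has just been shown. If $e(\mathbf v)=0$, then $n_2=1$, and $\dot F=h'(\zeta)\,\dot z^2/w$ wherever $\zeta\in L$. Every piece meets $\zeta^{-1}(L)$ in an interval, and $\dot z^2$ is affine inside each piece. The claim follows.

Subtract first-layer scalings so that $\dot W^1=0$. Inside $I_k$ we then have
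$$\dot z^2=\dot W^2\sigma(z^1)+W^2\operatorname{diag}(u_k)\,\dot b^1+\dot b^2 .$$
Its slope vanishes for $k<n$, and $u_0,\dots,u_{n-1}$ form a basis, so $\dot W^2=0$. Thus $\dot z^2$ is piecewise constant, with jump $\pm a_i\dot b^1_i\,w$ at $t_i$. This gives $\dot b^1_i=0$ for $i<n$. Near the live endpoint $1$ we get $\dot F=\pm a_n\dot b^1_n\,h'(\zeta)$, so $\dot b^1_n=0$. Finally $\dot b^2=0$. ∎

We now complete the proof of Theorem 4.2.

**The case $\kappa=0$.** For arbitrary $n_0$, take the parameter of Lemma D.1 and repeat its first weight vector in every column of $W^1$. Suppose $\dot F=0$ at all points where no hidden pre-activation vanishes. Restricting to each coordinate axis yields an infinitesimal scaling. These scalings coincide, since each is determined by $\dot W^2,\dots,\dot W^d$. The common kernel of the Jacobians therefore has dimension $H$. Finitely many of these regular points already cut out this kernel, so the rank $D-H$ is attained.

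**The case $\kappa>0$.** Remove the first layer of an occurrence of $1(12)^k11$. In the spacing sequence this erases the first $0$ of a block, which either destroys that block or fuses it with the preceding one. So $\kappa$ drops by exactly one. The quantity $D-H=n_d+\sum_{\ell=1}^d n_{\ell-1}n_\ell$ also drops by one.

The identity $\sigma(y)=\sigma(\sigma(y)+1)-1$ gives a polynomial map from the shorter parameter space to the original one that preserves functions and regular points. By induction on $\kappa$, the rank $D-H-\kappa$ is attained at regular points.

**No output bias.** Let $\kappa$ and $\kappa^+$ be the counts for $n_1\cdots n_{d-2}$ and $n_1\cdots n_{d-1}$. The Jacobian does not depend on $b^d$, and omitting $b^d$ removes $n_d$ of its columns. This gives the lower bound when $\kappa=\kappa^+$.

Otherwise $n_{d-1}=1$ and $F=W^d\sigma(y)$. Here $y$ is a network with an output bias, so it attains rank $1+\sum_{\ell<d}n_{\ell-1}n_\ell-\kappa$ on some finite set $Z$ of regular points. Raise its bias until $y>0$ on $Z$, and take $W^d=e_1$. The other coordinates of $W^d$ contribute $n_d-1$ further independent directions. The total is
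$$\sum_{\ell=1}^d n_{\ell-1}n_\ell-\kappa=D-H-\kappa .\qquad∎$$
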